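# A One-List Proof of the (1 + ε) Guarantee for Combinatorial Mixture Packaging of Two Types of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture packaging of two types of items, one seeks a lightest package that reaches a target weight and contains a prescribed minimum weight of each type. For feasible instances in which each of the $n$ items is lighter than the target, Karuno and Nakahama gave a $(1+\varepsilon)$-approximation in $O(n^3/\varepsilon)$ time. Their method rounds the weights, runs a dynamic program for each type, and merges the two tables. This paper gives a simpler, self-contained proof that the same factor is attainable in the same time. The algorithm starts from the package of all items and maintains a single list of feasible packages. Its analysis consists of one exchange observation and one induction.

**Keywords:** Combinatorial food packaging, Approximation algorithms, Performance guarantee, List trimming, Exchange argument.

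## 1. Introduction

The subject of this paper is the following problem.

**Problem Q**

$$\text{minimize}\quad f(S)=f_1(S)+f_2(S) \tag{1}$$

$$\text{subject to}\quad f(S)\ge t,\quad f_1(S)\ge b_1,\quad f_2(S)\ge b_2,\quad S\subseteq I. \tag{2}$$

The notation is as follows.

- $I=\{1,\dots,n\}$ is the set of items. Items $1,\dots,n_1$ have type 1, and the others have type 2.
- Item $k$ has a positive integer weight $w_k$, and $f_i(S)$ is the total weight of the type-$i$ items in $S$.
- The target weight $t$ and the minimum weights $b_1,b_2$ are positive integers.

A subset of $I$ is called a *package*, and it is *feasible* if it satisfies Eq. (2). We write $S^*$ for an optimal package and put $f^*=f(S^*)$.

Problem Q models a multi-head weigher that fills a bag from hoppers holding two kinds of food. It is NP-hard and solvable in pseudo-polynomial time $^{(1,2)}$. Karuno and Nakahama $^{(3)}$ obtained the factor $1+\varepsilon$ in $O(n^3/\varepsilon)$ time. They define an auxiliary problem with rounded weights and tabulate its partial solutions for each type by a modified minimum knapsack procedure. They then combine the two sorted tables by a linear search and estimate the rounding error. The tabulation and the search rest on earlier work. Patel, Khan and Louis $^{(4)}$ also tabulate each type and then combine the tables, for knapsack problems with group constraints.

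The proof below needs no auxiliary problem, no tables for separate types and no merging, and it invokes no outside result. Items are considered for *removal* one at a time, those of type 1 first. At each moment, a single number then tells which of two packages better tolerates the removals still to come (Lemma 1). Hence, among packages of nearly equal weight, it is enough to keep one.

Keeping one state per interval is a classical device, going back to Ibarra and Kim $^{(5)}$ and Sahni $^{(6)}$, and Woeginger $^{(7)}$ studied its combination with dominance in general. Choosing the items to leave out is also a familiar view of minimum knapsack problems $^{(8)}$. The interval length is the rounding divisor of Karuno and Nakahama. The contribution here is the score in Eq. (5), which lets one list handle all three constraints.

## 2. Preliminaries

### 2.1. Assumptions and Additional Notations

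As in the source paper $^{(3)}$, we assume that

$$I \text{ is feasible, and } w_k<t \text{ for every } k\in I. \tag{3}$$

Arithmetic operations, including taking integer parts, have unit cost. The $O(n)$ time needed to read the input is left implicit in time bounds. For a given real $\varepsilon>0$, put

$$\delta=\frac{\varepsilon t}{n}, \tag{4}$$

and call $\lfloor f(S)/\delta\rfloor$ the *class* of a package $S$. For $k=0,1,\dots,n$, let $U_k=\{k+1,\dots,n\}$. These are the items still undecided after $k$ rounds.

### 2.2. Comparing Packages

For $k=1,\dots,n$, define the *score* of a package $S$ by

$$s_k(S)=\begin{cases} f(S) & \text{if } k\le n_1,\\[2pt] \min\{f(S)-t,\ f_2(S)-b_2\} & \text{if } k>n_1.\end{cases} \tag{5}$$

**Lemma 1.** Let $T$ and $T'$ be feasible packages that contain $U_k$ and satisfy $s_k(T')\ge s_k(T)$. For every $R\subseteq U_k$, if $T\setminus R$ is feasible, then so is $T'\setminus R$.

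**Proof.** If $k\le n_1$, both packages contain all items of type 2. Thus $f_2(T')=f_2(T)$ and $f_1(T')\ge f_1(T)$, and these relations persist when $R$ is removed from both.

If $k>n_1$, then $R$ contains only items of type 2. So a feasible package $S\supseteq R$ stays feasible after the removal of $R$ exactly when $f(R)\le s_k(S)$. Here $f(R)\le s_k(T)\le s_k(T')$. $\square$

## 3. Heuristic Performance

### 3.1. Algorithm

**Algorithm 1**

**Step 1.** Set $L:=\{I\}$.

**Step 2.** For $k=1,\dots,n$, perform the following round.

- (a) For each $S$ currently in $L$, add $S\setminus\{k\}$ to $L$ if it is feasible.
- (b) In each class that occurs in $L$, keep just one package, with the largest score $s_k$.

**Step 3.** Return a lightest package $S'$ in $L$.

Store a package as its two weights $f_1,f_2$ and a linked list of the removed items. Then $S\setminus\{k\}$ shares its list with $S$, and it is created, tested and scored in constant time. By Eqs. (3) and (4), every class is at most $nt/\delta=n^2/\varepsilon$. With an array indexed by class, a round therefore takes $O(1+n^2/\varepsilon)$ time, and the algorithm runs in $O(n^3/\varepsilon)$ time.

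### 3.2. Analysis

**Theorem 1.** For an instance of problem Q satisfying Eq. (3) and a real $\varepsilon>0$, Algorithm 1 finds in $O(n^3/\varepsilon)$ time a feasible package $S'$ with

$$t\le f(S')\le(1+\varepsilon)f^*. \tag{6}$$

**Proof.** The running time was established above. By construction, every member of $L$ is feasible, and throughout round $k$ it contains $U_k$.

Let $R_k=U_k\setminus S^*$. We show by induction that after $k$ rounds some $S\in L$ satisfies

$$S\setminus R_k \text{ is feasible}\quad\text{and}\quad f(S\setminus R_k)\le f^*+k\delta. \tag{7}$$

For $k=0$, take $S=I$, since $I\setminus R_0=S^*$.

Suppose that $S$ satisfies Eq. (7) for $k-1$. Put $T=S$ if $k\in S^*$, and $T=S\setminus\{k\}$ otherwise. Then $T\setminus R_k=S\setminus R_{k-1}$. This package is feasible, so its superset $T$ is feasible, and $T$ belongs to $L$ after part (a) of round $k$.

Let $T'$ be the package that part (b) keeps in the class of $T$. By Lemma 1, $T'\setminus R_k$ is feasible. Since $T$ and $T'$ have the same class and both contain $R_k$,

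$$f(T'\setminus R_k)<f(T\setminus R_k)+\delta\le f^*+k\delta .$$

Thus $T'$ satisfies Eq. (7) for $k$.

Finally, $R_n=\emptyset$ and $t\le f^*$, so $t\le f(S')\le f^*+n\delta=f^*+\varepsilon t\le(1+\varepsilon)f^*$. $\square$

## 4. Concluding Remarks

Theorem 1 recovers the factor and running time of Karuno and Nakahama from a single list. We close with two variants, neither of which is needed for the proof above.

**The rounded optimum.** The solution $x'$ in the original theorem $^{(3)}$ is taken to be a feasible package minimizing $r(S)=\sum_{k\in S}\lfloor w_k/\delta\rfloor$. Our argument also produces such a package. Use $r(S)$ as the class of $S$, and return a member of $L$ with the least $r$. The classes are still at most $n^2/\varepsilon$, so the time bound is unchanged. Run the induction with a feasible minimizer of $r$ in place of $S^*$. Now $r(T')=r(T)$, so no error arises and the output minimizes $r$. Every feasible minimizer $S'$ of $r$ satisfies Eq. (6), by their estimate

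$$f(S')\le\delta r(S')+n\delta\le\delta r(S^*)+\varepsilon t\le(1+\varepsilon)f^*.$$

For their own algorithm to reach this minimum, its tables should be understood to keep a *heaviest* partial solution for each rounded value. An arbitrary representative does not suffice. Take type-1 weights $8,9$, one type-2 weight $9$, and $t=18$, $b_1=b_2=1$, $\varepsilon=1/3$. All three weights round to $4$. Keeping $\{8\}$ rather than $\{9\}$ in the type-1 table forces an output of weight $26$, whereas $(1+\varepsilon)f^*=24$.

**A shorter running time.** Karuno and Nakahama suggest that an upper bound on the optimal weights might reduce the running time. Suppose that $\varepsilon\le1$ and, as they assume, that $b_1+b_2\le t$. Then $f^*<3t$. Indeed, if $f^*\ge2t$, removing any type-$i$ item from $S^*$ must violate the bound $b_i$, so $f_i(S^*)<b_i+t$ for $i=1,2$.

At the end of round $k$, discard every $S$ with $f(S\setminus U_k)>4t$. The package $T'$ in the proof survives, because

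$$f(T'\setminus U_k)\le f(T'\setminus R_k)\le f^*+k\delta<4t.$$

All weights occurring in round $k$ now lie between $f(U_k)$ and $f(U_k)+5t$, an interval that meets $O(n/\varepsilon)$ consecutive classes. Under these assumptions, Eq. (6) is therefore attained in $O(n^2/\varepsilon)$ time.

Lemma 1 uses the fact that there are only two types. With three types, the slack of the middle type and the slack of the total weight matter separately, and the lemma does not carry over as it stands.

## References

(1) Imahori, S., Karuno, Y., and Tateishi, K., Dynamic programming algorithms for producing food mixture packages by automatic combination weighers, *Journal of Advanced Mechanical Design, Systems, and Manufacturing*, Vol. 8, No. 5, (2014), [DOI: 10.1299/jamdsm.2014jamdsm0065].

(2) Imahori, S., Karuno, Y., and Tateishi, K., Pseudo-polynomial time algorithms for combinatorial food mixture packing problems, *Journal of Industrial and Management Optimization*, Vol. 12, No. 5, (2016), pp. 1057–1073.

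(3) Karuno, Y. and Nakahama, O., Performance of a heuristic total weight in combinatorial mixture packaging of two types of items.

(4) Patel, D., Khan, A., and Louis, A., Group fairness for knapsack problems, arXiv:2006.07832, (2020).

(5) Ibarra, O.H. and Kim, C.E., Fast approximation algorithms for the knapsack and sum of subset problems, *Journal of the ACM*, Vol. 22, No. 4, (1975), pp. 463–468.

(6) Sahni, S., Algorithms for scheduling independent tasks, *Journal of the ACM*, Vol. 23, No. 1, (1976), pp. 116–127.

(7) Woeginger, G.J., When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, *INFORMS Journal on Computing*, Vol. 12, No. 1, (2000), pp. 57–74.

(8) Kellerer, H., Pferschy, U., and Pisinger, D., *Knapsack Problems*, (2004), Springer, Berlin.
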